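\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Tint}{\mathcal T_{\rm int}}
\newcommand{\gap}{\Delta_{\rm rep}^{x}}
\newcommand{\dd}{\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\indep}{\perp\!\!\!\perp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Noise Halving:\\An Elementary Proof of Gaussian Flow Representation Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing an observation $C$ by a code $Z=E(C)$ can make a clean sample $X$ harder to denoise. Cao proved that, along a Gaussian Flow Matching path, the excess risk vanishes exactly when $P(X\mid Z)=P(X\mid C)$. That proof passes through scores, noisy densities, and characteristic functions, and ends by quoting Fourier uniqueness. This work gives a proof that follows a single function, the Gaussian smoothing of the difference between the two posteriors. The function has integral zero, so it vanishes somewhere. Bayes' rule spreads that zero over all of space, and one application of Fubini's theorem carries it from each noise variance to half that variance. No transform, moment problem, or analytic continuation is used. The proof covers the full theorem, including training at a single noise level, and needs none of its auxiliary regularity assumptions. It also applies to multimodal paths and to heat-kernel noise on compact manifolds and hyperbolic three-space.
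\end{abstract}

\section{Introduction}

A denoiser reports only a mean, and a mean does not determine a distribution. Under Gaussian corruption, however, there is one mean for every noisy input, and together they do. This is why a squared-error loss can certify that an encoder has kept everything an observation says about the clean data.

Let $Z=E(C)$, and let $X_t$ be a Gaussian corruption of $X$ at a random time $t$ with loss weight $w(t)$. The cost of showing the decoder $Z$ in place of $C$ is the representation gap
\begin{equation}
\gap(E)=\E\!\left[w(t)\norm{m_C-m_Z}^2\right],\qquad
m_C=\E[X\mid X_t,t,C],\quad m_Z=\E[X\mid X_t,t,Z].
\label{eq:gap}
\end{equation}
The main theorem of Cao~\cite{cao} says that this gap is zero if and only if $P(X\mid Z)=P(X\mid C)$.

The difficulty is that the hypothesis concerns noisy data, possibly at only one noise level, while the conclusion concerns clean data. The proof in~\cite{cao} crosses this distance with three lemmas. They recover a score from the denoiser, a noisy density from the score, and the clean characteristic function from the density. The uniqueness theorem for characteristic functions then identifies the posterior.

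This work recovers none of these objects. It subtracts the two posteriors and shows that their difference $\eta$ is zero. Let $u_s$ be $\eta$ smoothed by Gaussian noise of variance $s$. If the posteriors have a common denoiser $m$ at variance $\tau$, then
\begin{equation}
\tau\nabla u_\tau(y)=\bigl(m(y)-y\bigr)\,u_\tau(y),
\qquad\qquad
\int u_s(y)^2\,\dd y=\int u_{2s}\,\dd\eta.
\label{eq:two}
\end{equation}
By the first identity, one zero of $u_\tau$ forces $u_\tau\equiv0$. By the second, $u_{\tau/2},u_{\tau/4},\ldots$ vanish in turn, and hence so does their weak limit $\eta$.

The contributions are as follows.
\begin{itemize}
\item \textbf{Elementary proof.} The sufficiency theorem is derived from Eq.~\eqref{eq:two}. The removal of the noise is proved directly, with no appeal to a uniqueness theorem for transforms or moments.
\item \textbf{Fewer hypotheses.} The second-moment and interchange assumptions of~\cite{cao} are dropped. It is enough that the conditional means in Eq.~\eqref{eq:gap} exist.
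\item \textbf{Other geometries.} The argument does not depend on translation invariance, so it also gives a criterion for intrinsic noise on manifolds.
\end{itemize}

\section{Related Work}

\paragraph{Conditional sufficiency.} The theorem reproved here is the Gaussian flow representation sufficiency theorem of~\cite{cao}. Guan et al.~\cite[Proposition~4.2 and Appendix~E.2]{guan} prove a closely related statement for history-conditioned diffusion policies, also by going from denoisers to noisy laws to clean laws. Wang et al.~\cite{wang} characterize the same sufficiency property by the vanishing of a rectified flow at its midpoint.

\paragraph{Denoiser identifiability.} That a Gaussian denoiser determines its prior (Lemma~\ref{lem:main} below) is older than these applications; see Wu and Verd\'u~\cite{wu} and Dytso, Poor, and Shamai~\cite{dytso}. Theorem~2 of~\cite{dytso} proves the scalar case through posterior moments and Carleman's condition, and its Section~VII-B treats vectors by inverting Tweedie's formula. Manor and Michaeli~\cite{manor} also recover posterior moments from the denoiser. Another familiar route views the posterior as an exponential family~\cite{efron}. The denoiser is then the gradient of a log-Laplace transform, and one quotes uniqueness of that transform, that is, completeness of the family~\cite[Theorem~4.3.1]{lehmann}. Section~\ref{sec:compare} compares these routes with the present one.

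\paragraph{Origin of the two identities.} Neither identity in Eq.~\eqref{eq:two} is new in itself. The first is Tweedie's formula~\cite{robbins,efron}, which~\cite{cao} also uses. Here its denominator is cleared, so that it applies to a signed measure. The second is a version for measures of $\norm{T_sf}^2=\langle T_{2s}f,f\rangle$, the folklore reason why a strongly continuous self-adjoint semigroup is injective. It is related to the log-convexity proof of backward uniqueness for the heat equation~\cite[Section~2.3.4]{evans}. What this work adds is their combination into a proof of the sufficiency theorem.

\section{Posterior Sufficiency by Noise Halving}

\subsection{Sharing a denoiser is a linear condition}

Let $X\in\R^d$, let $C$ be an observation, and let $Z=E(C)$. Write
\[
\mu_c=P(X\in\cdot\mid C=c),\qquad \nu_z=P(X\in\cdot\mid Z=z).
\]
Posterior sufficiency is the statement that $\mu_C=\nu_Z$ almost surely, or equivalently $X\indep C\mid Z$. Let $\phi_s$ be the density of $\mathcal N(0,sI_d)$.

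\begin{definition}[Denoiser of a law]
The denoiser of a probability measure $\mu$ on $\R^d$ at variance $\tau>0$ is the function $m=m_{\mu,\tau}$ determined by
\begin{equation}
\int x\,\phi_\tau(y-x)\,\mu(\dd x)=m(y)\int\phi_\tau(y-x)\,\mu(\dd x),\qquad y\in\R^d.
\label{eq:bayes}
\end{equation}
\end{definition}

By Bayes' rule, $m(y)$ is the posterior mean of $X\sim\mu$ given $X+\sqrt\tau\,\varepsilon=y$, where $\varepsilon$ is an independent standard Gaussian. For fixed $m$, Eq.~\eqref{eq:bayes} is linear in $\mu$. If two laws satisfy it, so does their difference.

\subsection{One zero propagates to the clean posterior}

\begin{theorem}[Gaussian flow representation sufficiency, after~\cite{cao}]
\label{thm:main}
Let $(X,C)$, $\varepsilon\sim\mathcal N(0,I_d)$, and $t\sim\rho$ be independent. Put $Z=E(C)$ and $X_t=\alpha_tX+\sigma_ts_0\varepsilon$ with $s_0>0$. Suppose that the conditional means $m_C$ and $m_Z$ exist and that
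\[
\Tint=\{t:\alpha_t>0,\ \sigma_t>0,\ 0<w(t)<\infty\}
\]
has positive $\rho$-measure. Then
\begin{equation}
\boxed{\gap(E)=0\iff P(X\mid Z)=P(X\mid C)\ \text{a.s.}\iff I(X;C\mid Z)=0.}
\end{equation}
\end{theorem}

\paragraph{Proof idea.} A zero gap gives a variance $\tau$ at which $\mu_c$ and $\nu_{E(c)}$ share a denoiser for almost every $c$. Their smoothed difference $u_\tau$ integrates to zero and therefore has a zero. Along any line, the first identity in Eq.~\eqref{eq:two} reads $g'=ag$, so that zero spreads everywhere. The second identity then halves the noise repeatedly. Appendix~\ref{app:proof} contains the complete proof.

\subsection{Halving replaces the imported uniqueness theorem}
\label{sec:compare}

Every proof of Theorem~\ref{thm:main} must establish or import the injectivity of Gaussian smoothing, because the theorem implies it. To see this, suppose $\phi_\tau*\mu=\phi_\tau*\nu=p$. Differentiating $p$ shows that $\mu$, $\nu$, and $(\mu+\nu)/2$ all have the denoiser $y+\tau\nabla p(y)/p(y)$. Let a fair coin $C$ decide whether $X$ is drawn from $\mu$ or $\nu$, let $Z$ be constant, and use the single variance $\tau$. The gap is zero, so the theorem gives $\mu=\nu$.

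Table~\ref{tab:routes} shows how each route obtains this fact. Quoting completeness is brief, but completeness of the Gaussian family is itself a statement that Gaussian smoothing is injective. Fourier uniqueness is a detour. Its classical proof~\cite[Section~XV.3]{feller} converts a characteristic function back into Gaussian smoothings of every variance and then lets the variance tend to zero. Halving reaches the same final limit in one line, without entering or leaving the frequency domain.

\begin{table}[ht]
\centering\small
\caption{Routes from a common denoiser to a common law.}
\label{tab:routes}
\begin{tabular}{@{}lll@{}}
\toprule
Route & Intermediate objects & Step that removes the noise\\
\midrule
Score~\cite{cao} & score, noisy density, characteristic function & Fourier uniqueness (quoted)\\
Moments~\cite{dytso} & all posterior moments, growth bounds & Carleman's theorem (quoted)\\
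Exponential family & tilted prior, log-Laplace transform & Laplace uniqueness (quoted)\\
This work & the smoothed difference $u_s$ & $\int u_s^2=\int u_{2s}\,\dd\eta$ (Fubini)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Multimodal and manifold-valued targets}

The multimodal equivalence of~\cite{cao} follows by a linear change of variables.

\begin{corollary}[Matrix schedules]
\label{cor:matrix}
In Theorem~\ref{thm:main}, take $X_t=A_tX+S_t\varepsilon$, and replace $\norm v^2$ in the gap by $v^\top Wv$ with $W$ positive definite. Let $\Tint$ consist of the times at which $A_t$ and $S_tS_t^\top$ are invertible and $0<w(t)<\infty$. If $\rho(\Tint)>0$, the same equivalences hold.
\end{corollary}

Intrinsic noise on manifolds is left outside the scope of~\cite{cao}. The present proof handles it when the noise is given by the heat kernel and the regression target is that of denoising score matching.

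\begin{corollary}[Heat-kernel noise]
\label{cor:manifold}
Let $M$ be a compact connected Riemannian manifold without boundary, or the hyperbolic space $\mathbb H^3$, with heat kernel $k_s$. Let $X\in M$ and $Z=E(C)$, fix $\tau>0$, and let $Y$ have density $k_\tau(X,\cdot)$ given $(X,C)$. With $V=\nabla_y\log k_\tau(X,Y)$,
\[
\E[V\mid Y,C]=\E[V\mid Y,Z]\ \text{a.s.}\iff P(X\mid Z)=P(X\mid C)\ \text{a.s.}
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:extensions}.

\section{Limitations}

The equivalence in Theorem~\ref{thm:main} is not new, and the original proof is already short once Fourier uniqueness is granted. The simplification lies in the number of intermediate objects and in what has to be granted. The argument treats exact vanishing only and gives no bound on $I(X;C\mid Z)$ from a small positive gap. Recovery of a prior from a single noise level is known to be unstable~\cite{liang}. Corollary~\ref{cor:manifold} does not cover Flow Matching along geodesic interpolants.

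\section{Conclusion}

When two posteriors share a Gaussian denoiser, their smoothed difference vanishes at one point, then at every point, and then at arbitrarily small noise variances. This proves that a zero representation gap forces posterior sufficiency, using only real-variable calculus and basic integration theory.

\appendix

\section{Conventions and Regularity}
\label{app:conventions}

\begin{enumerate}
\item \textbf{Conditional laws.} The variables $C$ and $Z$ may take values in any measurable spaces. Regular conditional laws of $X$ exist because $X$ is Euclidean. A conditional mean is said to exist when the corresponding conditional law almost surely has a finite first moment. The encoder, schedules, and weight $w\ge0$ are measurable, and $\infty\cdot0=0$.
\item \textbf{Smoothness.} Both $\phi_s(v)$ and $\nabla\phi_s(v)=-v\phi_s(v)/s$ are bounded and continuous. By dominated convergence, for every finite signed measure $\eta$, the function $\phi_s*\eta$ is bounded and $C^1$, and it may be differentiated under the integral. Since $x\phi_\tau(y-x)=y\phi_\tau(y-x)+\tau\nabla\phi_\tau(y-x)$ and $\phi_\tau>0$, every denoiser $m_{\mu,\tau}$ is finite and continuous.
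\end{enumerate}

\section{Proof of the Sufficiency Theorem}
\label{app:proof}

\begin{lemma}[A common denoiser forces a common law]
\label{lem:main}
If probability measures $\mu$ and $\nu$ on $\R^d$ have the same denoiser $m$ at one variance $\tau>0$, then $\mu=\nu$.
\end{lemma}

\begin{proof}
Put $\eta=\mu-\nu$ and $u_s=\phi_s*\eta$. The continuous function $u_\tau$ has integral zero, so it vanishes at some point $y_0$. Subtracting Eq.~\eqref{eq:bayes} for $\nu$ from Eq.~\eqref{eq:bayes} for $\mu$ gives
\[
\tau\nabla u_\tau(y)=\int(x-y)\,\phi_\tau(y-x)\,\eta(\dd x)=\bigl(m(y)-y\bigr)\,u_\tau(y).
\]
For any direction $v$, the function $g(r)=u_\tau(y_0+rv)$ therefore solves $g'=ag$ with $a$ continuous. Hence $g(r)=g(0)\exp\int_0^ra=0$, and $u_\tau\equiv0$.

Since $\phi_s$ is even, Fubini's theorem gives, for every bounded continuous $f$,
\begin{equation}
\int f\,u_s\,\dd y=\int(\phi_s*f)\,\dd\eta.
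\label{eq:fubini}
\end{equation}
Take $f=u_s$. As $\phi_s*\phi_s=\phi_{2s}$, this reads $\int u_s^2\,\dd y=\int u_{2s}\,\dd\eta$. Thus $u_{2s}\equiv0$ implies $u_s\equiv0$, and so $u_s\equiv0$ for $s=\tau,\tau/2,\tau/4,\ldots$

Now fix any bounded continuous $f$ and let $s\to0$ along this sequence. The left side of Eq.~\eqref{eq:fubini} is zero. On the right, $(\phi_s*f)(x)=\E f(x+\sqrt s\,\varepsilon)\to f(x)$ boundedly. Hence $\int f\,\dd\eta=0$ for every such $f$, which means $\mu=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\gap(E)=0$. For $t\in\Tint$, observing $X_t$ is the same as observing $X_t/\alpha_t=X+\sqrt\tau\,\varepsilon$, where $\tau=(\sigma_ts_0/\alpha_t)^2$. By independence and Bayes' rule, the conditional expectation of $\norm{m_C-m_Z}^2$ given this $t$ and $C=c$ is
\[
\int\norm{m_{\mu_c,\tau}(y)-m_{\nu_{E(c)},\tau}(y)}^2\,(\phi_\tau*\mu_c)(y)\,\dd y.
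\]
Since $\rho(\Tint)>0$ and $w>0$ on $\Tint$, Tonelli's theorem gives a time $t\in\Tint$ at which this integral vanishes for almost every $c$. The integrand is continuous and $\phi_\tau*\mu_c>0$, so for those $c$ the two denoisers agree everywhere. Lemma~\ref{lem:main} gives $\mu_C=\nu_Z$ almost surely.

Conversely, suppose $\mu_C=\nu_Z$ almost surely, that is, $X\indep C\mid Z$. Because $(\varepsilon,t)$ is independent of $(X,C)$, also $(X,X_t,t)\indep C\mid Z$, and therefore $X\indep C\mid(X_t,t,Z)$. As $Z$ is a function of $C$, this gives $m_C=m_Z$ almost surely, including at times outside $\Tint$. So $\gap(E)=0$.

Finally, $P(X\mid C,Z)=\mu_C$, so $I(X;C\mid Z)=\E\KL(\mu_C\,\|\,\nu_Z)$. A KL divergence is nonnegative and vanishes exactly when its arguments agree, which proves the second equivalence.
\end{proof}

\section{Proofs of the Extensions}
\label{app:extensions}

\begin{proof}[Proof of Corollary~\ref{cor:matrix}]
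If the gap is zero, Tonelli's theorem and positive definiteness of $W$ give a time $t\in\Tint$ at which $\E[X\mid X_t,C]=\E[X\mid X_t,Z]$ almost surely. Put $R=(S_tS_t^\top)^{-1/2}$ and $B=RA_t$. Both matrices are invertible, and $RX_t=BX+\varepsilon'$ with $\varepsilon'$ standard Gaussian and independent of $(X,C)$. The two conditional means of $BX$ agree as well. Theorem~\ref{thm:main}, applied to $BX$ at the single variance $1$, gives $P(BX\mid Z)=P(BX\mid C)$, and invertibility of $B$ gives sufficiency for $X$. The remaining implications in Appendix~\ref{app:proof} did not use the form of the path.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Write $\dd y$ for Riemannian volume. On these manifolds the heat kernel is smooth, positive, and symmetric, and it satisfies~\cite{grigoryan}
\[
\int k_s(x,y)\,\dd y=1,\qquad
\int k_s(x,y)k_s(y,x')\,\dd y=k_{2s}(x,x'),\qquad
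\lim_{s\to0}\int k_s(x,y)f(y)\,\dd y=f(x)
\]
for bounded continuous $f$. For fixed $s$, both $k_s$ and $\norm{\nabla_yk_s}$ are bounded. This follows from compactness or, on $\mathbb H^3$, from the formula $k_s=(4\pi s)^{-3/2}(r/\sinh r)\,e^{-s-r^2/(4s)}$, where $r$ is the distance from $x$ to $y$.

By Bayes' rule, the conditional mean of $V$ given $Y=y$ under a prior $\mu$ is the continuous vector field
\[
b_\mu(y)=\frac{\int\nabla_yk_\tau(x,y)\,\mu(\dd x)}{\int k_\tau(x,y)\,\mu(\dd x)}.
\]
Hence sufficiency makes the two conditional means equal. Conversely, if they are equal almost surely, positivity and continuity give $b_{\mu_c}=b_{\nu_{E(c)}}=:b$ on all of $M$ for almost every $c$. Put $\eta=\mu_c-\nu_{E(c)}$ and $u_s=\int k_s(x,\cdot)\,\eta(\dd x)$. Then $u_\tau$ has integral zero and $\nabla u_\tau=u_\tau b$. Solving this equation along smooth curves issuing from a zero gives $u_\tau\equiv0$. Equation~\eqref{eq:fubini} holds with $\int k_s(\cdot,y)f(y)\,\dd y$ in place of $\phi_s*f$. The halving step and the limit in Lemma~\ref{lem:main} then give $\eta=0$.
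\end{proof}

\end{document}
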